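# THE NUMBER OF IMPULSES IN OPTIMAL IMPULSIVE CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support of the optimal measure is studied for nonlinear impulsive control problems in which a scalar nonnegative measure is charged at a time-dependent price. The drift is measurable in time and $C^2$ in the state, the impulsive vector field is smooth, and a bracket condition of order $q$ is imposed, which is void for $q=1$. For almost every price in the Hölder space $C^\alpha$, in the sense of prevalence, every normal local minimizer has finitely many impulses if $\alpha<2q-1$, and has support of dimension at most $\alpha-2q+1$ if $2q-1\le\alpha<2q$. For bounded minimizers with free right endpoint, a Gaussian perturbation of small size $\sigma$ and smoothness $\alpha<2q-1$ leaves $O(\sigma^{-1/(2q-\alpha)})$ impulses on average. Lower bounds near nondegenerate singular arcs show that both thresholds and both exponents are sharp. Finiteness is also proved for minimum fuel rendezvous with vector thrust, for almost every positive price in $C^\alpha$, $\alpha<3$.

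**Key words.** impulsive control, number of impulses, singular arcs, prevalence, value function

**AMS subject classifications.** 49N25, 49N60, 49K15, 60G15

## 1. Introduction

This paper concerns the set of times at which an optimal impulsive control acts. The problem is

$$
(P_c)\quad\begin{cases}
\text{Minimize } h(x(0),x(1))+\int_{[0,1]}c(t)\,\mu(dt)\\
\text{subject to } dx(t)=f(t,x(t),u(t))\,dt+g(t,x(t))\,\mu(dt),\quad t\in[0,1],\\
(x(0),x(1))\in C,\qquad u(t)\in U_t\ \text{ a.e.},\qquad \mu\ge0 .
\end{cases}
$$

The state $x$ lies in $\mathbb R^n$, $U_t$ is the section of a set $U\subset[0,1]\times\mathbb R^m$, and $\mu$ is a finite Borel measure. We call the continuous function $c$ the *price*. Trajectories are robust solutions in the sense of [7], [20]: at an atom $t$ of $\mu$, the state follows the flow of $g(t,\cdot)$ for time $\mu(\{t\})$. A *process* is a triple $w=(x,u,\mu)$ satisfying the dynamics and the control constraints. It is *feasible* if its endpoints lie in $C$.

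The maximum principle of Silva and Vinter [20] requires no differentiability in time, so it applies to $(P_c)$ for every continuous price. It confines $\mu$ to the zero set of a switching function, but does not say how large that set is.

In flight mechanics, where the subject began, this is the question "How many impulses?" of Edelbaum [8]; see [23] for its later history. For linear minimum fuel problems, Neustadt [19] showed that $n$ impulses suffice. Nonlinear problems can have singular arcs, on which $\mu$ has a positive density [14], [16]. In the related setting of bounded controls, even generic smooth systems can exhibit infinitely many switchings along extremals [15], although their accumulation can be limited [3].

We show that, for typical prices, the answer depends on two numbers: the smoothness $\alpha$ of the price and the order $q$ of the system. Under hypotheses (H1)–(H3) of section 2, the picture for normal local minimizers is as follows.

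| Smoothness of the price | Support of $\mu$ |
|---|---|
| $0\le\alpha<2q-1$ | finite, for almost every $c\in C^\alpha$ |
| $2q-1\le\alpha<2q$ | of dimension at most $\alpha-2q+1$, for almost every $c\in C^\alpha$ |
| $\alpha\ge2q$ | can contain an interval, for an open set of $c\in C^\alpha$ |

No convexity is assumed, and the dimension of the state is arbitrary. In the first range we also bound the mean number of impulses when the right endpoint is free. Matching lower bounds hold near every smooth coercive problem, without conventional control, whose minimizer is unique, has a unique normal multiplier, and contains a nondegenerate singular arc. Mechanical systems have $q=2$. For them an arbitrarily small $C^2$ change of the price makes all normal minimizers finite sums of impulses.

The closest precedents come from probability. For one quadratic problem with $q=1$, the optimal measure is essentially the second derivative of the convex minorant of the price plus a parabola. This minorant has isolated vertices for Brownian motion (Groeneboom [11]). Its contact set has dimension $1/2$ for integrated Brownian motion (Sinai [21]), and dimension $H$ for integrated fractional Brownian motion of index $H$ (Molchan [18]). Our dimension formula carries this law to nonlinear systems, and gives a sharp upper bound at every order.

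Abramson and Evans [1] proved that Brownian motion meets its Lipschitz minorants in discrete sets. Since the costate term in the switching function is Lipschitz, their theorem can be used to treat a Brownian price. Such an argument gives nothing once the price is itself Lipschitz.

Our upper bounds come instead from the value function, which is concave in $c$. Wherever the support contains $q+1$ nearby points, mass can be exchanged among them very cheaply. This forces a large second derivative of the value function, and concavity limits how often that can occur. The idea of measuring the dimension of a face by a derivative, and then integrating by parts, is due to Stein [22] and Meyer and Woodroofe [17] in least squares estimation. Jiang [13] uses the Hessian of a value function to count atoms in a convex, randomly weighted likelihood problem. Variations built from B-splines appear in shape-constrained estimation [2].

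There are three limitations. We assume more regularity of $f$ and $g$ than [20] does. The upper bounds say nothing about one prescribed price, such as $c\equiv1$. Finally, at $\alpha=2q-1$ with $q\ge2$ we obtain dimension zero but do not decide finiteness.

The following notation is used throughout.

$\|\nu\|$ is the total variation of a measure, and $\langle\psi,\nu\rangle=\int\psi\,d\nu$. The bracket of two vector fields is $[a,b]=b_xa-a_xb$. $N_C$ and $\partial h$ are the limiting normal cone and subdifferential, and $d_C$ is the distance to $C$. The letter $K$ denotes constants which may change from line to line.

$C^\alpha$ is the space of functions on $[0,1]$ whose derivative of order $\lfloor\alpha\rfloor$ is continuous and, if $\alpha$ is not an integer, Hölder with exponent $\alpha-\lfloor\alpha\rfloor$.

A Borel subset of $C^\alpha$ is *shy* if some tight probability measure vanishes on all its translates. A property holds for *almost every* $c$ if it holds outside a shy set. Countable unions of shy sets are shy, and shy sets have empty interior [12].

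For $\alpha>0$, $X_\alpha$ is the centered stationary Gaussian process with spectral density $(1+\omega^2)^{-\alpha-1/2}$, restricted to $[0,1]$. Its paths lie in $C^\beta$ for all $\beta<\alpha$. Its Cameron–Martin space consists of the restrictions of functions in $H^{\alpha+1/2}(\mathbb R)$, with a constant multiple of the quotient norm.

## 2. Changes of state variable

Fix an integer $q\ge1$. We impose the following hypotheses on $(P_c)$.

**(H1)** $U$ is Borel, $C$ is closed, and $h$ is locally Lipschitz.

**(H2)** $f(\cdot,x,\cdot)$ is Lebesgue $\times$ Borel measurable and $f(t,\cdot,u)$ is $C^2$. Uniformly in $(t,u)\in U$, the functions $f(t,0,u)$ and $f_x$ are bounded, and $f_{xx}$ is bounded on bounded sets of $x$.

**(H3)** There are $C^\infty$ vector fields $g_0=g,g_1,\dots,g_{q-1}$ on $[0,1]\times\mathbb R^n$, with bounded first derivatives in $x$, such that for $0\le i\le q-2$ and $(t,u)\in U$,
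$$
g_{i+1}=[g_i,f(t,\cdot,u)]-\partial_tg_i,\qquad [g_i,g_{i+1}]=0 .
$$

For $q=1$, (H3) asks only that $g$ be smooth and Lipschitz in $x$. It holds with $q=2$ for the system $\dot x_1=x_2$, $dx_2=F(t,x_1,u)\,dt+e\,\mu(dt)$, where $e$ is a constant vector. For smooth data it is the classical condition that the system have intrinsic order at least $q$; see section 6.

Give $H^q(0,1)$ the Hilbert norm
$$
\|\psi\|_q^2=\sum_{i=0}^{q-1}\psi^{(i)}(1)^2+\int_0^1|\psi^{(q)}|^2dt .
$$
For a signed measure $\nu$, put $z_1^\nu(0)=0$, $z_1^\nu(t)=\nu([0,t])$ for $t>0$, and $z^\nu_{i+1}(t)=\int_0^tz_i^\nu$. Repeated integration by parts shows that the dual norm is
$$
\|\nu\|_{-q}^2=\sum_{i=1}^qz_i^\nu(1)^2+\int_0^1|z_q^\nu|^2dt. \tag{2.1}
$$

We remove the measure from the dynamics by iterating a familiar transformation [6], [10]. Let $\Phi^i(t,v,y)$ be the flow of $g_i(t,\cdot)$, at time $v$, starting from $y$. Define
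$$
F_i(t,y,v,u)=(\Phi^i_y)^{-1}\big(f(t,\Phi^i,u)-\Phi^i_t\big).
$$
Differentiation gives
$$
\partial_vF_i=(\Phi^i_y)^{-1}\big([g_i,f]-\partial_tg_i\big)(t,\Phi^i). \tag{2.2}
$$
For $i\le q-2$ the right side equals $g_{i+1}(t,y)$, because $g_i$ and $g_{i+1}$ commute. In that case $F_i=f+v\,g_{i+1}$.

Given a process, write $z_i=z_i^\mu$ and $y_0=x$, and define $y_1,\dots,y_q$ by
$$
y_i(t)=\Phi^i\big(t,z_{i+1}(t),y_{i+1}(t)\big). \tag{2.3}
$$
Then
$$
\dot y_{i+1}=F_i(t,y_{i+1},z_{i+1},u),\qquad y_{i+1}(0)=x(0),\qquad 0\le i<q. \tag{2.4}
$$
To see this for $i=0$, recall from [20, Proposition 3.1] that $x$ is obtained from the ordinary equation $\dot\xi=f\dot\theta+g\dot\gamma$. Here the Lipschitz curve $(\theta,\gamma)$ traces the graph of $z_1$ with its jumps filled in. By the chain rule, $\Phi^0(\theta,-\gamma,\xi)$ has derivative $F_0\dot\theta$, which gives (2.4). For $i\ge1$, the preceding equation reads $dy_i=f\,dt+g_i\,dz_{i+1}$, and the same calculation applies.

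**Proposition 2.1.** *For each $R$ there is a constant $K$ with the following property. If $(x,u,\mu)$ is a process with $|x(0)|\le R$ and $\|\mu\|\le R$, there is a linear map $A$ from signed measures to $\mathbb R^n$ such that*
$$
|x_\nu(1)-x(1)-A\nu|\le K\|\nu\|_{-q}^2 \tag{2.5}
$$
*whenever $\|\nu\|\le R$ and $\mu+\nu\ge0$. Here $x_\nu$ is the trajectory from $x(0)$ with controls $(u,\mu+\nu)$.*

*Proof.* By Gronwall's lemma and (2.3), all the variables lie in a ball determined by $R$. On this ball the first two derivatives of $F=F_{q-1}$ in $(y,v)$ are bounded.

Let $Y$ be the change in $y_q$ caused by $\nu$. Let $Z$ solve $\dot Z=F_yZ+F_vz_q^\nu$, $Z(0)=0$, with coefficients evaluated along the given process. Gronwall's lemma and Taylor's formula give
$$
\|Y\|_\infty\le K\|z_q^\nu\|_{L^1},\qquad 
\|Y-Z\|_\infty\le K\int_0^1\big(|Y|^2+|z_q^\nu|^2\big)dt\le K\|z_q^\nu\|_{L^2}^2 .
$$
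By (2.3), $x(1)$ is a smooth function of $y_q(1),z_1(1),\dots,z_q(1)$. Expand this function to first order and use (2.1). □

A *multiplier* for a feasible process is a nonzero pair $(\lambda,p)$, with $\lambda\ge0$, such that $(x,p)$ is a robust solution of the state equation together with
$$
-dp=f_x^Tp\,dt+g_x^Tp\,\mu(dt), \tag{2.6}
$$
and
$$
\begin{gathered}
(p(0),-p(1))\in N_C(x(0),x(1))+\lambda\,\partial h(x(0),x(1)),\\
p(t)\cdot f(t,x(t),u(t))=\max_{v\in U_t}p(t)\cdot f(t,x(t),v)\quad\text{a.e.},\\
G(t):=\lambda c(t)-p(t)\cdot g(t,x(t))\ge0\ \text{ on }[0,1],\qquad \langle G,\mu\rangle=0 .
\end{gathered}\tag{2.7}
$$
Every global minimizer has a multiplier. This is [20, Theorem 4.2], applied with an extra state $dx^0=c\,d\mu$. A feasible process is *normal* if it has no multiplier with $\lambda=0$. Normality is automatic when the right endpoint is free.

For a smooth vector field $k(t,x)$, the chain rule along the completed graph gives
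$$
d(p\cdot k)=-p\cdot\big([k,f]-\partial_tk\big)\,dt+p\cdot[g,k]\,\mu(dt), \tag{2.8}
$$
where at an atom the last coefficient is averaged along the jump. In particular, $p\cdot g$ is Lipschitz in $t$.

Equation (2.6) says that $p$ has constant pairing with solutions of the linearized state equation. It is therefore equivalent to the ordinary equation
$$
-\dot{\tilde p}=(\partial_yF_0)^T\tilde p,\qquad \tilde p=(\Phi^0_y)^Tp. \tag{2.9}
$$
By (2.2) and (2.8), $\tilde p\cdot\partial_vF_0=-\frac{d}{dt}(p\cdot g)$. Computing the first variation from (2.3) and (2.4) with $i=0$, we obtain
$$
p(1)\cdot A\nu=(p\cdot g)(1)\,z_1^\nu(1)-\int_0^1z_1^\nu\,\frac d{dt}(p\cdot g)\,dt=\langle p\cdot g,\nu\rangle. \tag{2.10}
$$

The processes form a complete metric space under
$$
\Delta(w,w')=|x(0)-x'(0)|+\operatorname{meas}\{u\ne u'\}+\|\mu-\mu'\|.
$$
By (2.3) and (2.4), the map $w\mapsto x$ is locally Lipschitz from this metric to the supremum norm. The next result is the usual error bound at a normal process.

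**Proposition 2.2.** *Let $\bar w$ be feasible and normal. There is a constant $K$ such that every process $w$ sufficiently $\Delta$-close to $\bar w$ lies within $\Delta$-distance $K\,d_C(x(0),x(1))$ of a feasible process.*

*Proof.* Write $\varphi(w)=d_C(x(0),x(1))$. If the assertion fails, there are processes tending to $\bar w$ such that the $k$th is at distance $r_k>0$ from the feasible set and has $\varphi<r_k/k$. Ekeland's theorem [9] gives a process $w_k$, within $r_k/2$ of the $k$th one, which minimizes $\varphi+(2/k)\Delta(\cdot,w_k)$. Thus $w_k$ is infeasible and $w_k\to\bar w$.

Let $\pi_k$ be a point of $C$ nearest to the endpoints of $w_k$. Let $(\zeta_k^0,\zeta_k^1)\in N_C(\pi_k)$ be the unit vector from $\pi_k$ towards those endpoints. The minimizing property persists when $\varphi$ is replaced by $|(x(0),x(1))-\pi_k|$.

Let $p_k$ solve (2.6) along $w_k$ with $p_k(1)=-\zeta_k^1$. Vary the initial state, and vary the measure in the directions $\delta_t$ and $-\mu_k$. By (2.10),
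$$
|p_k(0)-\zeta_k^0|\le\frac2k,\qquad p_k\cdot g\le\frac2k,\qquad \langle p_k\cdot g,\mu_k\rangle\ge-\frac2k\|\mu_k\| .
$$
Needle variations in (2.4) give, for each measurable selection $v$ of $U_t$,
$$
p_k\cdot\big(f(t,x_k,v)-f(t,x_k,u_k)\big)\le 2/k\quad\text{a.e.}
$$
Along a subsequence the unit vectors converge, and then $p_k$ converges uniformly by (2.9). The limit $p$ is nonzero and satisfies (2.7) at $\bar w$ with $\lambda=0$. The pointwise maximum condition follows by measurable selection. This contradicts normality. □

## 3. Curvature of the value function

The results of this section are deterministic and do not refer to a particular system. Let $\mathcal W$ be a nonempty set, and let $J_0:\mathcal W\to\mathbb R$ be bounded below. Suppose that each $w\in\mathcal W$ carries a nonnegative measure $\mu_w$ with $\|\mu_w\|\le M$. Put
$$
J_c(w)=J_0(w)+\langle c,\mu_w\rangle,\qquad V(c)=\inf_{\mathcal W}J_c .
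$$
Then $V$ is concave and $M$-Lipschitz on $C^0$. For $\psi\in C^0$, define the Borel function
$$
D_\psi(c)=\liminf_{\epsilon\downarrow0}\frac{2V(c)-V(c+\epsilon\psi)-V(c-\epsilon\psi)}{\epsilon^2}\in[0,\infty].
$$

**Definition 3.1.** Let $w$ attain $V(c)$, and let $T$ be the space of signed measures with bounded density with respect to $\mu_w$. Given $\kappa>0$, we call $w$ *$(\kappa,l)$-flexible* if $T$ has a subspace $T'$ of codimension at most $l$ with the following property. For each $\nu\in T'$ and all small $\epsilon>0$, there are $w_\epsilon\in\mathcal W$ such that
$$
\|\mu_{w_\epsilon}-\mu_w-\epsilon\nu\|=o(\epsilon),\qquad 
J_c(w_\epsilon)\le J_c(w)+\tfrac12\kappa\epsilon^2\|\nu\|_{-q}^2 .
$$

Fix such a $w$ and write $S=\operatorname{supp}\mu_w$. Identify $H^q(0,1)$ with its dual. Let $P$ and $P'$ be the orthogonal projections onto the closures of $T$ and $T'$. Then $P-P'$ is an orthogonal projection of rank at most $l$.

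The range of $P$ contains $\delta_t$ for every $t\in S$. Indeed, the normalized restrictions of $\mu_w$ to shrinking neighborhoods of $t$ converge to $\delta_t$ in $\|\cdot\|_{-q}$.

**Proposition 3.2.** *For every $\psi\in H^q(0,1)$ we have $\|P'\psi\|_q^2\le\kappa D_\psi(c)$.*

*Proof.* Take $\nu\in T'$. Use the elements $w_\epsilon$ belonging to $\mp\nu$ as competitors at the prices $c\pm\epsilon\psi$. This gives
$$
V(c\pm\epsilon\psi)\le V(c)\pm\epsilon\langle\psi,\mu_w\rangle-\epsilon^2\langle\psi,\nu\rangle+\tfrac12\kappa\epsilon^2\|\nu\|_{-q}^2+o(\epsilon^2).
$$
Adding the two inequalities, we get $D_\psi(c)\ge2\langle\psi,\nu\rangle-\kappa\|\nu\|_{-q}^2$. The supremum of the right side over $T'$ is $\|P'\psi\|_q^2/\kappa$. □

Summation over an orthonormal basis $(e_i)$ gives
$$
\#S\le l+\kappa\sum_iD_{e_i}(c).
$$
Thus the number of impulses exceeds the number of constraints by at most a multiple of the Laplacian of $-V$. We need a version of this inequality which separates the scales.

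Fix $\psi\in C_c^\infty(-1,3)$ with $\psi(t)=t^q/q!$ on $[0,2]$. For $j\ge0$, $0\le k<2^j$ and $\tau>0$, set
$$
\psi_{jk}(t)=2^{-j(q-1/2)}\psi(2^jt-k),\qquad Z_j(c,\tau)=\#\{k:D_{\psi_{jk}}(c)\ge\tau\}.
$$
There is a constant $B$ such that
$$
\sum_{j,k}(\psi_{jk},\phi)_q^2\le B\|\phi\|_q^2\qquad\text{for all }\phi\in H^q(0,1). \tag{3.1}
$$
Indeed, the functions $\psi_{jk}^{(q)}$ have mean zero on $\mathbb R$. Their inner products in $L^2(\mathbb R)$ are therefore $O(2^{-3|j-j'|/2})$, and vanish unless the supports meet. Their Gram matrix thus has bounded absolute row sums, which handles the integral term of the inner product. The boundary values $\psi_{jk}^{(i)}(1)$, $i<q$, are $O(2^{-j/2})$ and vanish for all but four $k$ at each level. This handles the remaining terms.

**Proposition 3.3.** *If $S$ contains $N$ points at mutual distances at least $2^{-J}$, then*
$$
N\le q+8q^2Bl+2q\sum_{j=0}^JZ_j\Big(c,\frac1{4q\kappa}\Big).
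$$

*Proof.* Call $(j,k)$ *crowded* if $S\cap[k2^{-j},(k+2)2^{-j}]$ contains points $t_0<\dots<t_q$ with $t_q-t_0>2^{-j-1}$. For such points, let $\nu$ be $q!$ times their divided difference functional. It is a combination of the $\delta_{t_i}$, so it lies in the range of $P$.

The B-spline representation of divided differences [5] states that
$$
\langle\phi,\nu\rangle=\int_{t_0}^{t_q}s(t)\phi^{(q)}(t)\,dt,\qquad 0\le s\le\frac q{t_q-t_0},\qquad\int s\,dt=1 .
$$
Hence $\|\nu\|_{-q}^2\le q2^{j+1}$, while $\langle\psi_{jk},\nu\rangle=2^{j/2}$. It follows that $\|P\psi_{jk}\|_q^2\ge1/(2q)$.

By Proposition 3.2, each crowded pair therefore satisfies
$$
D_{\psi_{jk}}(c)\ge\frac1{4q\kappa}\qquad\text{or}\qquad\|(P-P')\psi_{jk}\|_q^2\ge\frac1{4q}.
$$
Apply (3.1) to an orthonormal basis of the range of $P-P'$. This shows that the second alternative holds for at most $4qBl$ pairs altogether.

Now arrange the $N$ points in order. Form $\lfloor(N-1)/q\rfloor$ blocks of $q+1$ consecutive points, adjacent blocks sharing an endpoint. Each block has diameter in $(2^{-j-1},2^{-j}]$ for some $j\le J$. If $t$ is its first point, then $(j,\lfloor2^jt\rfloor)$ is crowded. At most two blocks give the same pair, since their first points are more than $2^{-j-1}$ apart. The assertion follows. □

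## 4. The support of a minimizer

A *local minimizer* of $(P_c)$ is a feasible process which minimizes the cost among nearby feasible processes, nearness being measured by
$$
\rho(w,w')=|x(0)-x'(0)|+\|x-x'\|_{L^1}+\|\mu-\mu'\|_{-1}.
$$
The word *minimizer* alone means global minimizer.

**Theorem 4.1.** *Assume* (H1)–(H3), *and let $0\le\alpha<2q$. For almost every $c\in C^\alpha$, every normal local minimizer $(x,u,\mu)$ of $(P_c)$ has the following properties.*

(i) *If $\alpha<2q-1$, then $\mu$ is a finite sum of point masses.*

(ii) *If $\alpha\ge2q-1$, then $\operatorname{supp}\mu$ has upper box dimension at most $\alpha-2q+1$.*

*For $\alpha>0$, the same conclusions hold almost surely when $c=c_0+\sigma X_\alpha$, for any fixed $c_0\in C^0$ and $\sigma>0$.*

With a free right endpoint, the count can be made quantitative.

**Theorem 4.2.** *Assume* (H1)–(H3) *and $C=C_0\times\mathbb R^n$. Fix $R>0$ and $0<\alpha<2q-1$. There are a Borel function $N:C^0\to[0,\infty]$ and a constant $K$ such that every minimizer of $(P_c)$ with $|x(0)|<R$ and $\|\mu\|<R$ satisfies $\#\operatorname{supp}\mu\le N(c)$, and*
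$$
\mathbb E\,N(c_0+\sigma X_\alpha)\le K\big(1+\sigma^{-1/(2q-\alpha)}\big)\qquad\text{for all }c_0\in C^0,\ \sigma>0 .
$$

The method also applies to the rendezvous problem with an $\mathbb R^n$-valued measure $\boldsymbol\mu$:
$$
(Q_c)\quad\begin{cases}
\text{Minimize }\int_{[0,1]}c\,d|\boldsymbol\mu|\\
\text{subject to }\dot x=v,\quad dv=F(t,x)\,dt+\boldsymbol\mu(dt),\quad x(t)\in\Omega,\\
(x,v)\text{ prescribed at }t=0\text{ and }t=1 .
\end{cases}
$$

**Theorem 4.3.** *Let $\Omega\subset\mathbb R^n$ be open. Let $F$ be measurable in $t$ and $C^2$ in $x$, with $F$, $F_x$ and $F_{xx}$ bounded on compact subsets of $[0,1]\times\Omega$. Let $0\le\alpha<4$. For almost every $c\in C^\alpha$ the following holds. If $c>0$, and $\boldsymbol\mu$ solves $(Q_c)$ locally with respect to the uniform distance between the curves $x$, then $\operatorname{supp}\boldsymbol\mu$ is finite when $\alpha<3$, and has upper box dimension at most $\alpha-3$ when $\alpha\ge3$.*

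This includes the Newtonian field on $\mathbb R^3\setminus\{0\}$ with any smooth time-dependent perturbation.

We turn to lower bounds for $(P_c)$. When $f$ is smooth and there is no conventional control, define $g_{i+1}=[g_i,f]-\partial_tg_i$ for all $i\ge0$, and put
$$
b(t,x,p)=-p\cdot[g_{q-1},g_q](t,x).
$$
The following hypotheses describe a problem with a nondegenerate singular arc.

**(S1)** There is no conventional control and $f$ is $C^\infty$. The initial states allowed by $C$ form a bounded set, $h$ is bounded below on $C$, and $c_0\in C^\infty$ is positive.

**(S2)** $(P_{c_0})$ has exactly one minimizer $(\bar x,\bar\mu)$. Its multipliers are the positive multiples of a single pair $(1,\bar p)$.

**(S3)** On a compact interval $I\subset(0,1)$ of positive length, $\bar\mu$ has a continuous positive density and $b(t,\bar x,\bar p)>0$.

The inequality in (S3) is the strict generalized Legendre–Clebsch condition [14].

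**Theorem 4.4.** *Assume* (H1)–(H3) *and* (S1)–(S3). *For every $c$ uniformly close to $c_0$, minimizers of $(P_c)$ exist and are normal. Moreover:*

(i) *Let $0\le\alpha<2q$. There is $K$ such that, for small $\sigma>0$ and every $c$ with $\|c-c_0\|_{C^\alpha}\le\sigma$, every minimizer satisfies*
$$\#\operatorname{supp}\mu\ge K^{-1}\sigma^{-1/(2q-\alpha)}.$$

(ii) *Let $2q-1<\alpha<2q$ and $0<d<\alpha-2q+1$. Every neighborhood of $c_0$ in $C^\alpha$ contains a nonempty open set of prices for which the support of every minimizer contains a fixed Cantor set of Hausdorff dimension $d$.*

(iii) *For $c$ close to $c_0$ in $C^{2q}$, the support of every minimizer contains the middle third of $I$.*

(iv) *Let $q=1$ and $1\le\alpha<2$. For $c\in C^\alpha$ uniformly close to $c_0$, every minimizing measure is nonzero and nonatomic on the interior of $I$. For almost every such $c$, its support has Hausdorff and box dimension exactly $\alpha-1$.*

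These hypotheses can be met for every $q$. Take
$$
dx_1=\mu(dt)-dt,\qquad \dot x_{i+1}=x_i\quad(1\le i<q),\qquad \dot x_{q+1}=\sqrt{1+x_q^2},
$$
with $x(0)=0$, free right endpoint, $c_0=1$, and $h=x_{q+1}(1)^2+x_1(1)^2-x_1(1)$. The total cost is $x_{q+1}(1)^2+x_1(1)^2+1$. It is minimized only by Lebesgue measure, along which $b=2$.

Since open sets are not shy, parts (ii) and (iii) show that the thresholds and the dimension bound in Theorem 4.1 are sharp. Part (i), applied in $C^\beta$ with $\beta\uparrow\alpha$, shows that the exponent in Theorem 4.2 cannot be lowered. Normality cannot be omitted from Theorem 4.1 either. In the example, the added constraint $x_{q+1}(1)=1$ forces $\mu=dt$ on $[0,1)$ at every price.

## 5. Proofs of Theorems 4.1–4.3

We first estimate the numbers $Z_j$ in the general setting of section 3.

**Lemma 5.1.** *Let $0<\alpha<2q$, $\tau>0$, and $c=c_0+\sigma X_\alpha$.*

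(i) *If $\alpha<2q-1$, then*
$$
\mathbb E\sum_jZ_j(c,\tau)\le KL,\qquad L:=\max\{1,M/(\sigma\tau)\}^{1/(2q-\alpha)},
$$
*where $K$ depends only on $q$, $\alpha$ and the fixed function $\psi$.*

(ii) *If $\alpha\ge2q-1$, then $\mathbb E\sum_j2^{-jd}Z_j(c,\tau)<\infty$ for every $d>\alpha-2q+1$.*

*Proof.* Let $\phi=\psi_{jk}$, and let $|\phi|_X$ be its Cameron–Martin norm. By scaling,
$$
|\phi|_X\le K2^{j(\alpha-q+1/2)}. \tag{5.1}
$$
Put $\ell=\sigma/|\phi|_X$. Disintegrating the Gaussian measure along $\phi$ (see [4]), we may write $c=c'+\xi\ell\phi$, where $\xi$ is standard normal and independent of $c'$.

Fix $c'$. The function $v(s)=V(c'+s\ell\phi)$ is concave and Lipschitz, so it has a second order expansion at almost every $s$. At such points,
$$
v'=\ell\,m_\phi,\qquad -v''=\ell^2D_\phi,
$$
where $m_\phi$ is the two-sided derivative of $V$ in the direction $\phi$. Moreover, $-v''\,ds$ is the absolutely continuous part of the nonnegative measure $-dv'$.

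Let $\gamma$ be the standard normal density. Given $a\ge0$, let $\chi$ be the continuous piecewise linear cutoff equal to $1$ on $[-a,a]$ and to $0$ outside $[-a-1,a+1]$. Then
$$
\int_{-a}^a(-v'')\gamma\,ds\le-\int\chi\gamma\,dv'=\int v'(\chi\gamma)'\,ds\le(a+2)\int|v'|\gamma\,ds .
$$
Average over $c'$ and apply Markov's inequality:
$$
\mathbb P\{D_\phi(c)\ge\tau\}\le2e^{-a^2/2}+\frac{a+2}{\ell\tau}\,\mathbb E|m_\phi(c)|. \tag{5.2}
$$

At each $c$, the function $V$ has a supergradient of norm at most $M$. Every two-sided directional derivative which exists is given by that supergradient. Hence, almost surely,
$$
\sum_k|m_{\psi_{jk}}(c)|\le M\Big\|\sum_k|\psi_{jk}|\Big\|_\infty\le KM2^{-j(q-1/2)} .
$$
Summing (5.2) over $k$ and using (5.1), we obtain
$$
\mathbb EZ_j\le2^{j+1}e^{-a^2/2}+K(a+2)\frac M{\sigma\tau}\,2^{j(\alpha-2q+1)} .
$$

Write $s_j=2^j/L$. If $s_j\le1$, use the trivial bound $Z_j\le2^j$. These levels contribute at most $2L$. If $s_j>1$, take $a=2\sqrt{\log s_j}$, which gives
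$$
\mathbb EZ_j\le KL\Big(s_j^{-1}+\big(1+\sqrt{\log s_j}\big)s_j^{\,\alpha-2q+1}\Big).
$$
Both assertions follow by summation. □

*Proof of Theorem 4.1.* The pseudometric $\rho$ is separable, so its topology has a countable base of bounded open sets. For each member $O$ of the base which contains a feasible process, apply section 3 with $\mathcal W$ the set of feasible processes in $O$ and $J_0=h(x(0),x(1))$. Masses and trajectories are bounded on $O$, as required. Denote the resulting functions by $V^O$ and $Z^O_j$.

Let $w$ be a normal local minimizer of $(P_c)$. It attains $V^O(c)$ for some $O$. We claim that it is $(\kappa,n)$-flexible for some integer $\kappa$.

Take $T'=T\cap\ker A$, with $A$ from Proposition 2.1. If $\nu\in T'$ and $\epsilon$ is small, then $\mu+\epsilon\nu\ge0$. Replacing $\mu$ by this measure moves $x(1)$ by at most $K\epsilon^2\|\nu\|_{-q}^2$. Proposition 2.2 restores feasibility by a further change of $\Delta$-size at most $K\epsilon^2\|\nu\|_{-q}^2$. The resulting process $w_\epsilon$ lies in $O$ for small $\epsilon$, and
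$$
J_c(w_\epsilon)\le J_c(w)+\epsilon\langle c,\nu\rangle+K\epsilon^2\|\nu\|_{-q}^2, \tag{5.3}
$$
with $K$ independent of $\nu$. Minimality, applied to $\nu$ and $-\nu$, gives $\langle c,\nu\rangle=0$. This proves the claim.

For $d\ge0$, let $\mathcal E_d$ be the Borel set of prices such that
$$
\sum_j2^{-jd}Z^O_j\Big(c,\frac1{4q\kappa}\Big)=\infty
$$
for some $O$ and some positive integer $\kappa$. By Proposition 3.3, if $c\notin\mathcal E_0$, every normal local minimizer has finite support. If $c\notin\mathcal E_d$, each $2^{-J}$-separated subset of its support has $O(2^{Jd})$ points, so the upper box dimension is at most $d$.

Lemma 5.1 now gives the almost sure assertions, on taking $d=0$ in case (i) and all rational $d>\alpha-2q+1$ in case (ii).

For $\beta>\alpha$, the law of $X_\beta$ is tight on $C^\alpha$, because $C^{\beta'}$ embeds compactly in $C^\alpha$ when $\alpha<\beta'<\beta$. In case (i), choose $\beta\in(\alpha,2q-1)$. Lemma 5.1 holds for every $c_0$, so $\mathcal E_0\cap C^\alpha$ is shy. In case (ii), for each rational $d\in(\alpha-2q+1,1)$, choose $\beta\in(\alpha,2q-1+d)$. This shows that $\mathcal E_d\cap C^\alpha$ is shy. The union of these countably many sets is shy. □

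*Proof of Theorem 4.2.* Let $\mathcal W$ consist of the feasible processes with $|x(0)|<R$ and $\|\mu\|<R$. We may assume it is nonempty. No correction of the endpoints is needed in the argument above, so the constant in (5.3) depends only on $R$ and the data, and not on $c$. Thus one value of $\kappa$ serves for all minimizers in $\mathcal W$ at all prices. Define $N(c)$ as the bound of Proposition 3.3 with $l=n$ and $J=\infty$, and apply Lemma 5.1(i). □

*Proof of Theorem 4.3.* Take $J_0=0$ and $\mu_w=|\boldsymbol\mu|$. Let $\mathcal W$ consist of the feasible measures with $\|\boldsymbol\mu\|<M$ whose curve $x$ lies in $O$. Here $M$ is an integer and $O$ belongs to a countable base for the uniform topology. By the proof of Theorem 4.1, it suffices to show that a local solution at a positive price is flexible, with $q=2$.

Adding a measure $\boldsymbol\nu$ of small total variation changes $x$ by $z_2^{\boldsymbol\nu}+y$, where
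$$
\ddot y=F(t,x+z_2^{\boldsymbol\nu}+y)-F(t,x),\qquad y(0)=\dot y(0)=0 .
$$
The endpoint $(x(1),v(1))$ is therefore a $C^1$ function of the measure. As in Proposition 2.1, it has derivative $A$ and remainder at most $K\|\boldsymbol\nu\|_{-2}^2$.

For $\zeta\in\mathbb R^{2n}$, integration by parts gives
$$
\zeta\cdot A\boldsymbol\nu=\int p\cdot d\boldsymbol\nu,\qquad\text{where }\ \ddot p=F_x^Tp,\quad(-\dot p(1),p(1))=\zeta. \tag{5.4}
$$
If $\zeta\neq0$ then $p\not\equiv0$, so $A$ is onto. By the implicit function theorem, an endpoint error near the given solution can be removed by adding a measure of total variation at most $K$ times the error.

The cost is convex and Lipschitz in the measure. It follows that $\boldsymbol\mu$ minimizes it on $\boldsymbol\mu+\ker A$. By the Hahn–Banach theorem, some $p$ of the form (5.4) is a subgradient of the cost at $\boldsymbol\mu$; this is Lawden's primer vector [16]. Thus
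$$
|p|\le c,\qquad \int p\cdot d\boldsymbol\mu=\int c\,d|\boldsymbol\mu|.
$$
Consequently $|p|=c\ge\min c>0$ on the support, and $\boldsymbol\mu=(p/|p|)\,|\boldsymbol\mu|$.

Choose a smooth function $\chi$ with $\chi(s)=s^{-1/2}$ for $s\ge(\min c)^2$, and put $e=p\,\chi(|p|^2)$. Then $e\in W^{2,\infty}$ and $\boldsymbol\mu=e|\boldsymbol\mu|$. For $\nu\in T$ and small $\epsilon$,
$$
|\boldsymbol\mu+\epsilon e\nu|=|\boldsymbol\mu|+\epsilon\nu,\qquad\|e\nu\|_{-2}\le K\|\nu\|_{-2}.
$$
The inequality holds because multiplication by $e$ is bounded on $H^2$.

Take $T'=\{\nu\in T:A(e\nu)=0\}$. Correcting the endpoint as above gives (5.3), and hence $(\kappa,2n)$-flexibility. □

## 6. Proof of Theorem 4.4

The main step is an estimate of Caccioppoli type. It shows that a switching function which is small on an interval is much smaller on the middle half.

**Lemma 6.1.** *For each $\Lambda\ge1$ there is $\varepsilon\in(0,1)$ with the following property. Let $\nu,\nu_0$ be nonnegative Radon measures on $(-1,1)$, with $\nu_0\ge\Lambda^{-1}dt$ and $\|\nu_0\|\le\Lambda$. Let $Y$ and $e$ be continuous, put $G=Y+e$, and suppose that*
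$$
(-1)^qY^{(2q)}=\nu-\nu_0,\qquad|e|\le\varepsilon^2,\qquad0\le G\le\varepsilon,\qquad\int G\,d\nu=0 .
$$
*Then $\nu\ne0$, and $G\le4^{-q}\varepsilon$ on $[-\frac12,\frac12]$.*

*Proof.* The constants $K$ depend only on $q$ and $\Lambda$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Since $|Y|\le2\varepsilon$, testing the equation with $\chi^{2q}$ gives
$$
\Big|\int\chi^{2q}\,d(\nu-\nu_0)\Big|\le K\varepsilon .
$$
For small $\varepsilon$ it follows that $0<\int\chi^{2q}d\nu\le K$.

The function $Y^{(2q-1)}$ is locally of bounded variation, so $\chi^{2q}Y\in H^q$. By mollification we may use it as a test function. This gives
$$
\int Y^{(q)}(\chi^{2q}Y)^{(q)}dt+\int\chi^{2q}G\,d\nu_0=-\int\chi^{2q}e\,d(\nu-\nu_0)\le K\varepsilon^2. \tag{6.1}
$$
Put $\ell_i=\|\chi^iY^{(i)}\|_{L^2}$, so that $\ell_0\le K\varepsilon$. By Leibniz's rule, the first integral differs from $\ell_q^2$ by at most $K\ell_q\sum_{i<q}\ell_i$.

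For $1\le i<q$, integration by parts gives $\ell_i^2\le\ell_{i-1}(\ell_{i+1}+K\ell_i)$. Young's inequality and induction then give $\ell_i\le\eta\ell_q+K_\eta\ell_0$ for all $i<q$ and all $\eta>0$. Thus (6.1) implies
$$
\ell_q^2+\int\chi^{2q}G\,d\nu_0\le K\varepsilon^2 .
$$

On $[-\frac12,\frac12]$ we therefore have $\|Y^{(q)}\|_{L^2}\le K\varepsilon$ and $\|Y\|_{L^1}\le K\varepsilon^2$. The interpolation inequality
$$
\|Y\|_\infty\le\eta\|Y^{(q)}\|_{L^2}+K_\eta\|Y\|_{L^1}
$$
on this interval yields $G\le K\eta\varepsilon+K'_\eta\varepsilon^2$. Choose first $\eta$ and then $\varepsilon$ small. □

*Step 1: stability.* For $c$ uniformly close to $c_0$, (S1) bounds the initial state and the mass of every feasible process whose cost does not exceed that of $(\bar x,\bar\mu)$.

Suppose that $\mu_k\to\mu$ weakly\* and that the initial values converge. Then $z_1^{\mu_k}\to z_1^\mu$ boundedly at $0$, at $1$, and at every point which is not an atom of $\mu$. By (2.4), (2.9) and Gronwall's lemma, the functions $y_1$ and $\tilde p$ converge uniformly. In particular the endpoints converge, so minimizers exist.

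Let $c_k\to c_0$ uniformly. Take any minimizers of $(P_{c_k})$ and any multipliers, normalized by $\lambda_k+|p_k(0)|=1$. By (S2), the minimizers converge to $(\bar x,\bar\mu)$ in the sense just described. Along a subsequence the multipliers converge as well. The functions $p_k\cdot g$ are uniformly Lipschitz by (2.8), and so converge uniformly. Conditions (2.7) pass to the limit, which must be a positive multiple of $(1,\bar p)$.

Since $\bar\mu$ has no atom in $I$, both one-sided limits of $z_1^{\mu_k}$ converge uniformly on $I$. We conclude that, for $c$ close to $c_0$, all minimizers are normal. Moreover, with $\lambda=1$, the pair $(x,p)$ and its jump arcs are uniformly close to $(\bar x,\bar p)$ on $I$. The reference switching function vanishes on $I$, so
$$
\sup_IG\to0\quad\text{as }\|c-c_0\|_\infty\to0, \tag{6.2}
$$
uniformly over the minimizers.

*Step 2: the equation for the switching function.* The map $k\mapsto[k,f]-\partial_tk$ is a derivation of the bracket. Hence, if $[g_i,g_j]=0$ whenever $i+j=s-1$, then
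$$
[g_i,g_{s-i}]=(-1)^i[g_0,g_s].
$$
For even $s$, the middle bracket vanishes by antisymmetry. For odd $s\le2q-3$, it vanishes by (H3). Induction gives
$$
[g_0,g_i]=0\quad(i\le2q-2),\qquad[g_0,g_{2q-1}]=(-1)^{q-1}[g_{q-1},g_q].
$$

Apply (2.8) successively to $g_0,\dots,g_{2q-1}$. On the interior of $I$ we obtain
$$
(-1)^q(c_0-p\cdot g)^{(2q)}=\tilde\mu-a\,dt,\qquad a=(-1)^q\big(p\cdot g_{2q}-c_0^{(2q)}\big). \tag{6.3}
$$
Here $\tilde\mu=b(t,x,p)\,\mu$, with $b$ averaged along jumps.

For the reference process the left side vanishes, so $a$ is continuous and positive on $I$ by (S3). By Step 1, for all $c$ close to $c_0$, both $a$ and the density $d\tilde\mu/d\mu$ lie between fixed positive constants on $I$.

*Step 3: iteration.* Let $I'$ be the middle third of $I$. For part (ii), choose a self-similar Cantor set $\Gamma\subset I'$ of dimension $d$, made from two disjoint copies of itself, and put
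$$
m_0(t)=\operatorname{dist}(t,\Gamma)^{\alpha-2q}.
$$
The points of an interval $J$ within distance $s\le|J|$ of $\Gamma$ form a set of measure at most $Ks(|J|/s)^d$. Summing over dyadic values of $s$, and using $d<\alpha-2q+1$, we find
$$
\int_Jm_0\,dt\le K|J|^{\alpha-2q+1}. \tag{6.4}
$$
Hence a solution $e_0$ of $(-1)^qe_0^{(2q)}=-m_0$ belongs to $C^\alpha$.

Write $c=c_0+\delta e_0+e$, with $\delta>0$ in part (ii). In parts (i) and (iii) take $\delta=0$, and in part (iii) take $\alpha=2q$. By (6.3),
$$
(-1)^q(G-e)^{(2q)}=\tilde\mu-(a+\delta m_0)\,dt .
$$

Fix $t_0\in I'$, with $t_0\in\Gamma$ in part (ii). For $r\le r_0:=|I|/3$, put
$$
B_r=(t_0-r,t_0+r),\qquad\omega(r)=r^{2q}+\delta r^\alpha .
$$
Rescale $B_r$ to $(-1,1)$ and divide the functions by $\omega(r)$. The measure $(a+\delta m_0)\,dt$ becomes a measure $\nu_0$ with density $r^{2q}(a+\delta m_0)/\omega(r)$. By (6.4), and because $m_0\ge r^{\alpha-2q}$ on $B_r$, this measure meets the requirements of Lemma 6.1. The constant $\Lambda$ is independent of $r$, $t_0$, $\delta$ and $c$. Let $\varepsilon$ be the corresponding number.

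On $B_r$, the function $e$ differs from a polynomial of degree less than $2q$ by at most $K\|e\|_{C^\alpha}r^\alpha$. Adding this polynomial to $G-e$ does not change the equation. Suppose, then, that
$$
K\|e\|_{C^\alpha}r^\alpha\le\varepsilon^2\omega(r) \tag{6.5}
$$
and that $G\le\varepsilon\omega(r)$ on $B_r$. Lemma 6.1 gives $\mu(B_r)>0$ and
$$
G\le4^{-q}\varepsilon\,\omega(r)\le\varepsilon\,\omega(r/2)\quad\text{on }B_{r/2}.
$$
By (6.2), the bound on $G$ holds at $r=r_0$ when $c$ is uniformly close to $c_0$. By induction, $\mu(B_r)>0$ for $r=r_0,r_0/2,r_0/4,\dots$, as long as (6.5) remains true.

In part (i), (6.5) holds for all $r\ge r_*:=(K\sigma/\varepsilon^2)^{1/(2q-\alpha)}$, and $r_*\le r_0$ for small $\sigma$. Every point of $I'$ is then within $2r_*$ of the support. The support therefore has at least $|I'|/(4r_*)$ points.

In part (ii), (6.5) holds for all $r$ if $\|e\|_{C^\alpha}<\varepsilon^2\delta/K$. Thus $\Gamma\subset\operatorname{supp}\mu$ for all prices in an open ball about $c_0+\delta e_0$. For small $\delta$, this ball lies in any prescribed neighborhood of $c_0$.

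In part (iii), (6.5) holds for all $r$ if $\|e\|_{C^{2q}}$ is small. Hence $I'\subset\operatorname{supp}\mu$.

*Step 4: the case $q=1$.* Let $e=c-c_0\in C^\alpha$, with $1\le\alpha<2$. By (6.3), $G$ has one-sided derivatives on the interior of $I$. Let $s\le t$ be points of the support in that interior. Both minimize $G$, so $G'(t^+)\ge0\ge G'(s^-)$. Integrating (6.3) gives
$$
\tilde\mu([s,t])\le|e'(t)-e'(s)|+K(t-s).
$$
Taking $s=t$ shows that there are no atoms in the interior of $I$. The mass there is positive by Step 1.

If $\alpha>1$, the same inequality gives $\mu(J)\le K|J|^{\alpha-1}$ for every interval $J$ in the interior of $I$. By the mass distribution principle, the support has Hausdorff dimension at least $\alpha-1$. This bound is trivial for $\alpha=1$. Since the minimizers are normal, Theorem 4.1(ii) supplies the matching upper bound for almost every $c$. □
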